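# Global Hyperparameter Tuning of Logistic Regression over a Network with Dimension-Free Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for decentralized bilevel optimization typically exchange vectors as long as the lower-level model and guarantee only stationarity. We study the problem that motivates them: choosing the $\ell_2$ penalties of a logistic regression so that the expected validation loss is within $\varepsilon$ of its global infimum. We assume feature vectors of norm at most one, penalties at least $1/\kappa$, and shared randomness. The agents' data need not be similar. For one penalty, we give an algorithm with scalar messages that sends $\tilde O(\kappa/\varepsilon^2+\kappa^2/\varepsilon)$ bits per link. For $p$ penalties, we give a one-way protocol that sends $\tilde O(p\kappa^5/\varepsilon^2)$ bits per link, with local computation exponential in $p$. Neither bound depends on the model dimension or the number of records. In sufficiently high dimension and for small $\varepsilon$, every interactive protocol must send $\Omega(p\kappa/\varepsilon^2)$ bits across each balanced cut of the network. Hence, on a ring and up to logarithmic factors, the first bound is optimal when $\varepsilon\le1/\kappa$, and the second is optimal in $p$ and $\varepsilon$ for fixed $\kappa$.

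## 1 Introduction

Bilevel optimization (BO) expresses the choice of a hyperparameter $\lambda\in\mathbb R^p$ as

$$
\min_\lambda\ \Phi(\lambda)=F(y^*(\lambda)),\qquad \text{s.t.}\quad y^*(\lambda)=\arg\min_{y\in\mathbb R^q}f(\lambda,y),
$$

where $f$ is a strongly convex training objective and $F$ is a validation loss. Most algorithms follow an approximation of the hypergradient $\nabla\Phi$, and a single loop is enough to do so [2]. Their guarantees concern stationary points; see [3] for recent upper and lower bounds.

In decentralized bilevel optimization (DBO), the data are spread over $n$ agents who talk only to their neighbors [4]. Dong, Ma, Yang and Yin [1] proposed the single-loop method SLDBO and proved an $O(1/K)$ stationarity rate without a heterogeneity assumption. Later work refined the dependence on the network and the data [5, 6] and reduced the local work [7].

The motivating example in [1] is a group of hospitals that tune the $\ell_2$ penalty of a logistic regression on medical data such as MRI scans. We study this problem, allowing one penalty for each of $p$ groups of features:

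$$
\min_{\lambda\in[\sigma,\infty)^p}\Phi(\lambda)=\sum_{i=1}^nF_i(y^*(\lambda)),\qquad
\text{s.t.}\quad y^*(\lambda)=\arg\min_{y\in\mathbb R^q}\ \sum_{i=1}^n\ell_i(y)+\frac12\sum_{g=1}^p\lambda_g\|y_g\|^2. \tag{1}
$$

Here $\ell_i$ and $F_i$ are the logistic training and validation losses of agent $i$, and we write $\kappa=1/\sigma$. The hospital example has $p=1$, and the synthetic experiments of [1] have $p=q$.

The DBO theory leaves two gaps for this problem. First, the hospitals want the best penalty, and a stationary one may be poor: validation curves can have several local minima even for ridge regression [9]. Second, when $p=1$ the answer is a single number, yet each iteration of SLDBO sends $4q+2$ numbers, and $q$ can be enormous. We therefore ask:

*How many bits must the agents exchange to find globally near-optimal hyperparameters? Must this number grow with the size of the model?*

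The closest earlier results fall into four groups.

- **Compressed bilevel methods** [8] shorten the messages. They find stationary points, and their bounds involve the variance of the compressor, which grows with $q$ for messages of fixed length.
- **Certified grids** [10, 11] locate a near-optimal penalty from finitely many trained models, but do not address communication. A distributed grid search for the parameters of solvers is studied in [12].
- **Random projection** preserves margins [13], and linear models can be learned to small excess risk with communication logarithmic in $q$ [14]. Sketches have also been used to tune ridge regression, with asymptotic guarantees [15]. For (1), the direct use of these ideas sends about $\varepsilon^{-2}$ sampled records, each projected to about $p\varepsilon^{-2}$ coordinates. This costs about $p\varepsilon^{-4}$ for fixed $\kappa$.
- **Shared random directions** reduce the messages of single-level methods to scalars [16, 17]. Their rates involve the trace or effective rank of the Hessian of the whole objective. In (1) that trace is at least $q\sigma$.

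**Main contributions.** We assume bounded features and shared randomness, and we seek $\hat\lambda$ with $\mathbb E\,\Phi(\hat\lambda)\le\inf\Phi+\varepsilon$.

First, for $p=1$ we give an algorithm whose iterations each use one local gradient and one network-wide sum of scalars. It sends $\tilde O(\kappa/\varepsilon^2+\kappa^2/\varepsilon)$ bits per link.

Second, for any $p$ we give a one-way protocol with $\tilde O(p\kappa^5/\varepsilon^2)$ bits per link. The search takes time exponential in $p$, but the communication is linear in $p$. Both bounds are independent of $q$, of the number of records, and of the heterogeneity of the data.

Third, for small $\varepsilon$ and $q\ge p\kappa/\varepsilon^2$ we show that arbitrary interactive protocols need $\Omega(p\kappa/\varepsilon^2)$ bits across every balanced cut. On a ring this matches the first bound when $\varepsilon\le1/\kappa$, and the second when $\kappa$ is fixed, up to logarithms. We also show that $\Omega(q)$ bits become necessary if $F$ may be an arbitrary smooth Lipschitz function. To our knowledge, these are the first matching dimension-free bounds on the bit complexity of (1).

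**Notation.** We write $\Phi^*$ for the infimum in (1), $\ell=\sum_i\ell_i$ and $F=\sum_iF_i$. The matrix $D=D(\lambda)$ is diagonal, with entry $\lambda_g$ on group $g$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. The notation $\tilde O$ hides powers of $\log(n\kappa/\varepsilon)$ only.

## 2 Dimension-Free Algorithms for Decentralized Tuning

This section states the assumptions and describes the two algorithms. Their guarantees appear in Section 3.

### 2.1 Assumptions

Let $\psi(t)=\log(1+e^{-t})$. A *record* is a feature vector multiplied by its label $\pm1$.

**Assumption 2.1 (Data).** Agent $i$ holds finite nonempty multisets $\mathcal D_i$ and $\mathcal D_i'$ of records in the unit ball of $\mathbb R^q$, and

$$
\ell_i(y)=\frac{\alpha_i}{|\mathcal D_i|}\sum_{a\in\mathcal D_i}\psi(a^\top y),\qquad
F_i(y)=\frac{\alpha_i'}{|\mathcal D_i'|}\sum_{a\in\mathcal D_i'}\psi(a^\top y).
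$$

The probability vectors $(\alpha_i)$ and $(\alpha_i')$, the feature groups, and the parameters $\kappa\ge1$ and $\varepsilon\in(0,1/2]$ are known to all agents.

Thus $\ell(y)=\mathbb E_{a\sim P}\psi(a^\top y)$ and $F(y)=\mathbb E_{a\sim P'}\psi(a^\top y)$ for two distributions $P$ and $P'$ on the unit ball. No relation is assumed between different agents, or between $P$ and $P'$. For $p=1$, the lower-level condition number is at most $1+\kappa/4$.

**Assumption 2.2 (Network).** The network is undirected and connected, and a rooted spanning tree is fixed. The agents share a source of randomness independent of the data. Local computation is exact and is not charged.

A protocol is an *$\varepsilon$-tuner* if, on all data satisfying Assumption 2.1, it outputs $\hat\lambda\in[\sigma,\infty)^p$ with $\mathbb E\,\Phi(\hat\lambda)\le\Phi^*+\varepsilon$. Bits are counted in the worst case. In our algorithms every agent learns $\hat\lambda$. Our lower bounds hold even if only one agent has to.

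### 2.2 The Proposed Algorithm for One Penalty

Let $p=1$. Let $K=2^L$ be the smallest power of two with $K\ge8\sqrt\kappa/\varepsilon$. For $1\le j<K$, the *parent* $j^-$ is obtained by clearing the lowest nonzero binary digit of $j$. Define

$$
\begin{aligned}
&\gamma=\min\Big\{\frac{\varepsilon}{200},\sqrt{\frac{\varepsilon}{200\kappa}}\Big\},\qquad \delta=\sigma\gamma,\qquad \lambda_j=\sigma\Big(1-\frac jK\Big)^{-2},\\
&h_0=\sqrt\kappa,\qquad h_j=\frac{\sqrt\kappa\,(j-j^-)}{K}\quad(j\ge1),\\
&\theta_j=\frac{\gamma^2}{64(L+1)(h_j^2+\kappa\gamma^2)},\qquad T_j=\Big\lceil\frac4{\theta_j}\log\frac{6\kappa}\gamma\Big\rceil .
\end{aligned}\tag{2}
$$

The only communication primitive is $\mathrm{Sum}_i(z_i)$. Each agent rounds its scalar $z_i$, independently and without bias, to an adjacent multiple of $\delta/n$. The corresponding integers are added along the tree, and the total is sent back to all agents. The addition is done in modular arithmetic on $O(\log(n\kappa/\varepsilon))$ bits, as specified in Section A.3.

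---

**Algorithm 1: Scalar-message tuning**

**One pass.** For $j=0,1,\dots,K-1$, run stage $j$:

1. If $j=0$, set $b=0$ and $\bar g_i=0$. Otherwise set $b=\lambda_{j^-}\hat y_{j^-}$ and $\bar g_i=\hat g_{j^-,i}$. Start from $y^0=b/\lambda_j$ and $g_i^0=\bar g_i$.
2. For $t=0,\dots,T_j-1$, draw a shared uniform $u^t\in\{\pm1\}^q$ and set

$$
\begin{aligned}
s^t&=\mathrm{Sum}_i\big(\langle u^t,\nabla\ell_i(y^t)-\bar g_i\rangle\big),\\
y^{t+1}&=(1-\theta_j)y^t+\frac{\theta_j}{\lambda_j}\,(b-s^tu^t),\\
g_i^{t+1}&=(1-\theta_j)g_i^t+\theta_j\nabla\ell_i(y^t).
\end{aligned}\tag{3}
$$

3. Store $\hat y_j=y^{T_j}$ and $\hat g_{j,i}=g_i^{T_j}$, and compute $\hat\Phi_j=\mathrm{Sum}_i(F_i(\hat y_j))$.

**Output.** Run $R$ independent passes, where $R$ is the smallest odd integer with $R\ge8\log(8K\sqrt\kappa/\varepsilon)$. Return the $\lambda_j$ whose $R$ values of $\hat\Phi_j$ have the smallest median.

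---

**Remark 2.1.** Three features explain the design.

(i) All agents compute the same $y^t$ from $s^t$ and the shared randomness, as in [16, 17]. The vectors $g_i^t$ are never transmitted. Since the messages are linear in the local gradients, disagreements between agents cancel in the sum.

(ii) The penalty is applied exactly, and only the data gradient is replaced by a random estimate. The iterate carries a little noise in every direction and may be far from $y^*$ in norm. Its predictions are nevertheless accurate, and $\Phi$ depends only on predictions.

(iii) A stage estimates only the change in the gradient since its parent stage. Nearby penalties give small changes, so most stages are short. This combines compression of gradient differences [19] with the multilevel treatment of a parameter in [18].

### 2.3 The Proposed Algorithm for Many Penalties

For large $p$ the grid is too big for communication at every grid point. The agents instead send one summary that does not depend on $\lambda$. Put $\Lambda=\log(\kappa/\varepsilon)$ and

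$$
k=\Big\lceil\frac{4096\kappa^3}{\varepsilon^2}\Big\rceil,\quad J=\lceil C\Lambda\rceil,\quad k_0=T=\lceil C\kappa\Lambda\rceil,\quad B=\Big\lceil\frac{C'p\kappa^3\Lambda}{\varepsilon^2}\Big\rceil,\quad K'=\Big\lceil\frac{8\kappa}\varepsilon\Big\rceil, \tag{4}
$$

where $C$, and then $C'$, are sufficiently large absolute constants. The grid is $\mathcal G=\{\sigma(K'/j)^2:1\le j\le K'\}^p$.

A *one-bit copy* of a vector $a$ in the unit ball is made as follows. Draw a shared $u\sim N(0,I)$. The owner sends a random sign $s$ with $\mathbb E[s\mid u]=\|a\|\operatorname{sign}(u^\top a)$. The receiver forms $\hat a=\sqrt{\pi/2}\,s\,u$, so that $\mathbb E\hat a=a$.

The *code* of $a$ consists of $(J+1)k_0+1$ independent copies. Given any $y$, let $m_0,\dots,m_J$ be the averages of $\hat a^\top y$ over disjoint blocks of $k_0$ copies. With $\hat a$ denoting the remaining copy, decode

$$
G(y)=\hat a\sum_{l=0}^J\frac{\psi^{(l+1)}(m_0)}{l!}\prod_{r=1}^l\operatorname{clip}(m_r-m_0), \tag{5}
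$$

where $\operatorname{clip}$ is the projection onto $[-1,1]$. Sign sketches appear in [23]. Products of independent copies are used to debias power series in [21, 22].

---

**Algorithm 2: One-way tuning**

1. Draw a shared block-diagonal matrix $S=\operatorname{diag}(S_1,\dots,S_p)$. The block $S_g$ acts on group $g$, has $k$ rows, and has independent uniform entries $\pm1/\sqrt k$. Replace each record $a$ by $\tilde a=Sa/\max\{1,\|Sa\|\}\in\mathbb R^{pk}$.
2. Sample $T$ batches of $B$ independent records from $P$, and one such batch from $P'$. Shared randomness selects the owner of each sample, and the owner selects the record. Send the codes of the projected records to the root.
3. Let $G^t$ be the average of (5) over training batch $t$, and let $G_1',\dots,G_B'$ be the decoders of the validation batch. For each $\lambda\in\mathcal G$, the root starts from $y^0=0\in\mathbb R^{pk}$ and computes

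$$
y^{t+1}=(I+D(\lambda))^{-1}\big(y^t-G^t(y^t)\big)\quad(0\le t<T),\qquad
\hat\Phi(\lambda)=\log2+\frac1B\sum_{e=1}^B\langle G_e'(s_ey^T),y^T\rangle,
$$

where the $s_e$ are independent and uniform on $[0,1]$.

4. The root broadcasts a minimizer $\hat\lambda$ of $\hat\Phi$ over $\mathcal G$.

---

## 3 Communication Complexity Results

Assumptions 2.1 and 2.2 are in force unless stated otherwise. All implied constants are absolute.

**Theorem 3.1 (One penalty).** Let $p=1$.

**(a) Global optimality.** Algorithm 1 is an $\varepsilon$-tuner. It performs

$$
O\Big(\Big(\frac{\kappa}{\varepsilon^2}+\frac{\kappa^2}{\varepsilon}\Big)\log^3\frac\kappa\varepsilon\Big)
$$

sums. Each requires one local gradient or function evaluation per agent and $O(\log(n\kappa/\varepsilon))$ bits per link.

**(b) Predictions.** One further pass gives all agents a model $\hat y$ such that, for each fixed $a$ in the unit ball, $|a^\top(\hat y-y^*(\hat\lambda))|\le\varepsilon$ with probability at least $9/10$.

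**Theorem 3.2 (Many penalties).** For every $p$, Algorithm 2 is an $\varepsilon$-tuner that sends

$$
O\Big(\frac{p\,\kappa^5}{\varepsilon^2}\log^4\frac\kappa\varepsilon\Big)
$$

bits per link. The root evaluates $\lceil8\kappa/\varepsilon\rceil^p$ candidates.

Call a cut of the network *balanced* if each side contains at least $n/3$ agents.

**Theorem 3.3 (Lower bounds).** There is an absolute constant $c>0$ such that the following hold for arbitrary randomized interactive protocols.

**(a) Logistic validation loss.** Let $\alpha_i=\alpha_i'=1/n$, let the $p$ groups have equal size, and let $\varepsilon\le1/150$. For every balanced cut, every $\varepsilon$-tuner sends in the worst case at least

$$
c\,\min\Big\{q,\ \frac{p\kappa}{\varepsilon^2}\Big\}-1
$$

bits across the cut.

**(b) General validation loss.** Let $n=2$ with equal weights, $p=\kappa=1$ and $\varepsilon=1/4$. Suppose that $F$ may be any function, held by the second agent, such that $F$ and $\nabla F$ are $(1/c)$-Lipschitz. Then, for all large $q$, achieving $\mathbb E\,\Phi(\hat\lambda)\le\Phi^*+\varepsilon$ requires at least $cq$ bits.

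The ring used in the experiments of [1] has a balanced cut of two edges. Combining the theorems gives the following.

**Corollary 3.1.** Consider a path or a ring with $n\ge2$, equal weights, equal groups, $\varepsilon\le1/150$ and $q\ge p\kappa/\varepsilon^2$. The optimal number of bits on the busiest link is

- $\tilde\Theta(\kappa/\varepsilon^2)$ if $p=1$ and $\varepsilon\le1/\kappa$;
- $\tilde\Theta(p/\varepsilon^2)$ for all $p$ if $\kappa$ is fixed.

In the instances behind Theorem 3.3(a), one side holds a single training record and the other a single validation record. In the first regime of the corollary, tuning on arbitrary data therefore costs no more, up to logarithms, than tuning on these two records. Theorem 3.3(b) shows that smoothness and Lipschitz continuity of $F$, the usual upper-level assumptions in DBO, cannot give a dimension-free bound.

**Roadmap of the Proof.** For Theorem 3.1, fix a stage and use the Lyapunov function

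$$
V(y)=\ell(y)-\ell(y^*)-\langle\nabla\ell(y^*),y-y^*\rangle. \tag{6}
$$

It omits the penalty, which would charge the noise in all $q$ directions. We show that

$$
\mathbb EV(y^{t+1})+\frac{\theta}{2\lambda}\mathbb E\|\nabla V(y^t)\|^2\le(1-\theta)\,\mathbb EV(y^t)+\frac{\theta\gamma^2}4. \tag{7}
$$

The gradient term controls the variance of the messages. The function $V$ controls the error of linearizing (3), through the inequality $|\psi'''|\le\psi''$ exploited in [20]. Finally, $\sum_jh_j^2\le2\kappa$, so the leading cost of all stages together is at most twice that of stage $0$.

For Theorem 3.2, we show that the projection changes $\Phi$ little, uniformly in $\lambda$. The decoding noise is sub-Gaussian, so a union bound over $\mathcal G$ costs only a factor $\tilde O(p)$.

For Theorem 3.3(a), a tuner must guess the signs of $p$ small inner products. We combine these guesses into one bit and apply a theorem of Girish, Sinha, Tal and Wu [24], which strengthens the Gap-Hamming lower bound [25]. Complete proofs are in the Appendix.

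## 4 Concluding Remarks

With bounded features and shared randomness, a network can tune the penalties of a logistic regression to global near-optimality using communication independent of the model dimension. No heterogeneity assumption is needed. In the regimes of Corollary 3.1, our bounds are optimal up to logarithms.

Two gaps remain. For one penalty, we do not know whether the term $\kappa^2/\varepsilon$ is needed when $\varepsilon>1/\kappa$. For many penalties, the exponent of $\kappa$ lies between $1$ and $5$.

The results are theoretical, and the constants are not optimized. Algorithm 1 uses many rounds, and Algorithm 2 uses exhaustive local search. Neither comes with a formal privacy guarantee.

## Appendix A. Proof of the Complexity Results

### A.1 Notation and Basic Lemmas

The logistic loss satisfies $-1<\psi'<0$, $0<\psi''\le1/4$ and $|\psi'''|\le\psi''$. Consequently $\|\nabla\ell_i\|\le\alpha_i$, and

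$$
|F(y+h)-F(y)|\le\mathbb E_{P'}|a^\top h|,\qquad\|\nabla\ell(y+h)-\nabla\ell(y)\|\le\tfrac14\mathbb E_P|a^\top h|. \tag{8}
$$

For a uniform sign vector $u$ and fixed vectors $v,w$, expanding the fourth moment gives

$$
\mathbb E[(u^\top v)(u^\top w)]=v^\top w,\qquad \operatorname{Var}[(u^\top v)(u^\top w)]\le2\|v\|^2\|w\|^2. \tag{9}
$$

**Lemma A.1.** For all $y$ and $h$,

$$
\|\nabla\ell(y+h)-\nabla\ell(y)-\nabla^2\ell(y)h\|\le\ell(y+h)-\ell(y)-\langle\nabla\ell(y),h\rangle\le\tfrac18\mathbb E_P(a^\top h)^2.
$$

*Proof.* For real $m$ and $z$, Taylor's formula and $|\psi'''|\le\psi''$ give

$$
|\psi'(m+z)-\psi'(m)-\psi''(m)z|\le z^2\int_0^1(1-s)\psi''(m+sz)\,ds=\psi(m+z)-\psi(m)-\psi'(m)z\le\frac{z^2}8.
$$

Take $m=a^\top y$ and $z=a^\top h$, use $\|a\|\le1$, and average over $P$. ∎

**Lemma A.2.** Write $\tau_g=\lambda_g^{-1/2}\in(0,\sqrt\kappa]$, and define $\tau'$ from $\lambda'$ in the same way.

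(a) We have $y^{*\top}Dy^*\le1$. Hence $\|y^*\|\le\sqrt\kappa$ and $\Phi(\lambda)-\Phi^*\le2\sqrt\kappa$.

(b) We have $|\Phi(\lambda)-\Phi(\lambda')|\le2\sqrt\kappa\,\|\tau-\tau'\|_\infty$.

(c) If $p=1$ and $\lambda'\le\lambda$, then

$$
|\Phi(\lambda)-\Phi(\lambda')|\le2(\tau'-\tau),\qquad \|\nabla\ell(y^*(\lambda))-\nabla\ell(y^*(\lambda'))\|\le2\lambda(\tau'-\tau).
$$

*Proof.* (a) Since $Dy^*=-\nabla\ell(y^*)$, convexity gives $y^{*\top}Dy^*\le\ell(0)-\ell(y^*)\le\log2$. Also $|\Phi(\lambda)-\log2|\le\|y^*\|$ by (8).

(b) Let $H=\nabla^2\ell(y^*)+D$. Along a segment in $\tau$, implicit differentiation gives

$$
\dot y^*=2H^{-1}D^{1/2}\operatorname{diag}(\dot\tau)\,Dy^*.
$$

Since $H\succeq D\succeq\sigma I$, we have $\|H^{-1}D^{1/2}\|\le\sqrt\kappa$. Moreover $\|Dy^*\|=\|\nabla\ell(y^*)\|\le1$, and $F$ is 1-Lipschitz.

(c) For $p=1$, the same formula gives $\|\dot y^*\|\le2\sqrt\lambda\,\|y^*\|\,|\dot\tau|\le2|\dot\tau|$. Next, $\frac{d}{d\lambda}(\lambda y^*)=(I-\lambda H^{-1})y^*$ has norm at most $\lambda^{-1/2}$. Integration bounds the gradient difference by $2(\sqrt\lambda-\sqrt{\lambda'})=2\sqrt{\lambda\lambda'}(\tau'-\tau)\le2\lambda(\tau'-\tau)$. ∎

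### A.2 Prediction Error of Algorithm 1

In this subsection the sums use unbounded integers. Overflow is treated in Section A.3. Let $\operatorname{dep}(j)\le L$ be the number of ones in the binary expansion of $j$. Put $\hat g_j=\sum_i\hat g_{j,i}$ and $r_j=\hat g_j+\lambda_j\hat y_j$.

**Lemma A.3.** For every $j$ and every fixed $v$ with $\|v\|\le1$,

$$
\mathbb E(v^\top r_j)^2\le\frac{\operatorname{dep}(j)+1}{L+1}\lambda_j^2\gamma^2, \tag{10}
$$

$$
\mathbb E\|\hat g_j-\nabla\ell(y^*(\lambda_j))\|^2\le2\lambda_j\gamma^2, \tag{11}
$$

$$
\mathbb E|v^\top(\hat y_j-y^*(\lambda_j))|\le3\gamma+\kappa\gamma^2\le\varepsilon/50. \tag{12}
$$

*Proof.* We use induction on $j$. Drop the index from $\lambda_j,\theta_j,h_j,T_j$, write $y^*=y^*(\lambda)$, and let $V$ be as in (6). Define

$$
\bar g=\sum_i\bar g_i,\qquad \xi=\frac{\bar g+b}\lambda,\qquad \bar d=\nabla\ell(y^*)-\bar g,\qquad \omega_t=\theta(1-\theta)^{T-1-t}.
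$$

*Step 1: the inherited errors.* If $j=0$, then $\xi=0$ and $\|\bar d\|=\lambda\|y^*\|\le\lambda h$. If $j\ge1$, then $\lambda\xi=r_{j^-}$, $\lambda_{j^-}\le\lambda$, and $\lambda_{j^-}^{-1/2}-\lambda^{-1/2}=h$. The induction hypothesis and Lemma A.2(c) give, in both cases,

$$
\mathbb E(v^\top\xi)^2\le\frac{\operatorname{dep}(j)}{L+1}\gamma^2\le\gamma^2,\qquad \mathbb E\|\bar d\|^2\le8\lambda^2h^2+4\lambda\gamma^2. \tag{13}
$$

The vector $\bar g$ is a convex combination of $0$ and gradients of $\ell$, so $\|\bar d\|\le2$. From (2) and (13),

$$
\theta\kappa\le\frac1{64(L+1)},\qquad
\frac{\theta\,(4\mathbb E\|\bar d\|^2+\delta^2)}{\lambda^2}\le32\theta(h^2+\kappa\gamma^2)=\frac{\gamma^2}{2(L+1)}. \tag{14}
$$

The choice of $T$ gives

$$
(1+T\theta)(1-\theta)^{T-1}\le4e^{-T\theta/2}\le\frac{\gamma^2}{8\kappa^2}. \tag{15}
$$

*Step 2: the noise.* Let $d^t=\nabla\ell(y^t)-\bar g=\nabla V(y^t)+\bar d$ and $\zeta^t=s^tu^t-d^t$. Write $\mathbb E_t$ for expectation given everything before $u^t$ is drawn. Conditionally on $u^t$, the total rounding error has mean zero and variance at most $\delta^2$. By (9), $\mathbb E_t\zeta^t=0$ and

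$$
\mathbb E_t(v^\top\zeta^t)^2\le2\|d^t\|^2+\delta^2\le4\|\nabla V(y^t)\|^2+4\|\bar d\|^2+\delta^2. \tag{16}
$$

Since $\nabla\ell(y^*)=-\lambda y^*$, the update (3) becomes

$$
y^{t+1}=(1-\theta)y^t+\theta(y^*+\xi)-\frac\theta\lambda\big(\nabla V(y^t)+\zeta^t\big),\qquad y^0=y^*+\xi+\frac{\bar d}\lambda. \tag{17}
$$

*Step 3: descent of $V$.* Put $\eta=\theta/(\lambda(1-\theta))$, which is at most $1/2$ by (14). Convexity of $V$ and (17) give

$$
V(y^{t+1})\le(1-\theta)V\big(y^t-\eta(\nabla V(y^t)+\zeta^t)\big)+\theta V(y^*+\xi).
$$

Apply Lemma A.1, and use (16) with $v=a$ for each record $a$:

$$
\begin{aligned}
\mathbb E_tV\big(y^t-\eta(\nabla V(y^t)+\zeta^t)\big)
&\le V(y^t)-\eta\|\nabla V(y^t)\|^2+\frac{\eta^2}8\big(5\|\nabla V(y^t)\|^2+4\|\bar d\|^2+\delta^2\big)\\
&\le V(y^t)-\frac\eta2\|\nabla V(y^t)\|^2+\frac{\eta^2}8\big(4\|\bar d\|^2+\delta^2\big).
\end{aligned}
$$

We have $(1-\theta)\eta=\theta/\lambda$ and $(1-\theta)\eta^2\le2\theta^2/\lambda^2$. By (14), the last term contributes at most $\theta\gamma^2/8$ in expectation. Lemma A.1 and (13) give $\mathbb EV(y^*+\xi)\le\gamma^2/8$. This proves (7).

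Similarly, $\mathbb EV(y^0)\le(\gamma^2+4\kappa^2)/4\le2\kappa^2$. Unrolling (7) yields

$$
\mathbb EV(y^t)\le2\kappa^2(1-\theta)^t+\frac{\gamma^2}4,\qquad
\frac1{2\lambda}\sum_{t<T}\omega_t\mathbb E\|\nabla V(y^t)\|^2\le2\kappa^2(1-\theta)^T+\frac{\gamma^2}4.
$$

Together with (15), these imply

$$
\sum_{t<T}\omega_t\mathbb EV(y^t)\le\frac{\gamma^2}2,\qquad\sum_{t<T}\omega_t\mathbb E\|\nabla V(y^t)\|^2\le\lambda\gamma^2. \tag{18}
$$

Let $v_t$ be deterministic vectors with $\|v_t\|\le\omega_t$. Martingale differences are orthogonal and $\omega_t\le\theta$. Hence (16), (18) and (14) give

$$
\mathbb E\Big(\sum_{t<T}v_t^\top\zeta^t\Big)^2\le4\theta\lambda\gamma^2+\theta\big(4\mathbb E\|\bar d\|^2+\delta^2\big)\le\frac{\lambda^2\gamma^2}{L+1}. \tag{19}
$$

*Step 4: proof of (10) and (11).* Let $r^t=\sum_ig_i^t+\lambda y^t$. Then $r^0=\lambda\xi$ and $r^{t+1}=(1-\theta)r^t+\theta(\lambda\xi-\zeta^t)$, so

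$$
r_j=\lambda\xi-\sum_{t<T}\omega_t\zeta^t.
$$

The sum has mean zero given $\xi$. Thus (13) and (19) imply (10). Next,

$$
\hat g_j-\nabla\ell(y^*)=(1-\theta)^T(-\bar d)+\sum_{t<T}\omega_t\nabla V(y^t)
$$

is a convex combination. By Jensen's inequality, (15) and (18), its second moment is at most $4(1-\theta)^T+\lambda\gamma^2\le2\lambda\gamma^2$. This is (11).

*Step 5: proof of (12).* Put $e^t=y^t-y^*$ and $Q^t=\nabla V(y^t)-\nabla^2\ell(y^*)e^t$. Lemma A.1 gives $\|Q^t\|\le V(y^t)$. The deterministic matrix

$$
M=(1-\theta)I-\frac\theta\lambda\nabla^2\ell(y^*)
$$

satisfies $0\preceq M\preceq(1-\theta)I$. By (17), $e^{t+1}=Me^t+\theta\xi-\frac\theta\lambda(\zeta^t+Q^t)$. Therefore, with superscripts on $M$ denoting powers,

$$
e^T=\Big(M^T+\theta\sum_{t<T}M^t\Big)\xi+\frac{M^T\bar d}\lambda-\frac\theta\lambda\sum_{t<T}M^{T-1-t}\zeta^t-\frac\theta\lambda\sum_{t<T}M^{T-1-t}Q^t.
$$

We bound the expected absolute inner product of $v$ with each term.

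- The matrix multiplying $\xi$ is deterministic and has norm at most one, so (13) gives at most $\gamma$.
- The second term gives at most $2\kappa(1-\theta)^T\le\gamma$.
- The third gives at most $\gamma$, by (19) with $v_t=\theta M^{T-1-t}v$.
- The fourth gives at most $\kappa\sum_t\omega_t\mathbb EV(y^t)\le\kappa\gamma^2/2$.

Adding these bounds and using (2) proves (12). ∎

### A.3 Complexity of Algorithm 1

*Proof of Theorem 3.1.* For $0\le l<L$, exactly $K/2^{l+1}$ indices satisfy $j-j^-=2^l$. Hence

$$
\sum_jh_j^2=\kappa+\kappa\sum_{l<L}\frac{2^{l-1}}K\le2\kappa .
$$

It follows that

$$
\sum_jT_j=O\Big(\Big(\frac\kappa{\gamma^2}+\kappa K\Big)\log^2\frac\kappa\varepsilon\Big)=O\Big(\Big(\frac\kappa{\varepsilon^2}+\frac{\kappa^2}\varepsilon\Big)\log^2\frac\kappa\varepsilon\Big).
$$

Since $R=O(\log(\kappa/\varepsilon))$, the number of sums is as stated.

To fix the message length, consider a pass with unbounded integers. We have $\|\nabla\ell_i(y^t)-\bar g_i\|\le2\alpha_i$, so $\mathbb E|s^t|\le3$. By (8), (12) and Lemma A.2(a), $\mathbb E|\hat\Phi_j|\le\sqrt\kappa+3$. Put $Z=3\sum_jT_j+K(\sqrt\kappa+3)$. By Markov's inequality, with probability at least $19/20$ every total in the pass has absolute value at most $20Z$.

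Take as modulus the smallest power of two above $40Zn/\delta+1$, with representatives centered at zero. Messages then have $O(\log(n\kappa/\varepsilon))$ bits. The modular pass agrees with the unbounded one with probability at least $19/20$.

In the unbounded pass, (8) and (12) give $\mathbb E|\hat\Phi_j-\Phi(\lambda_j)|\le\varepsilon/50+\delta\le\varepsilon/40$. In the modular pass, the error therefore exceeds $\varepsilon/5$ with probability at most $1/8+1/20<1/4$. By Hoeffding's inequality, all $K$ medians are accurate to $\varepsilon/5$, except with probability at most $Ke^{-R/8}\le\varepsilon/(8\sqrt\kappa)$.

Lemma A.2(c) gives $\min_j\Phi(\lambda_j)\le\Phi^*+2\sqrt\kappa/K\le\Phi^*+\varepsilon/4$. Using Lemma A.2(a) on the failure event, we obtain

$$
\mathbb E\,\Phi(\hat\lambda)-\Phi^*\le\frac{2\varepsilon}5+\frac\varepsilon4+\frac\varepsilon4<\varepsilon.
$$

For part (b), run an independent pass and take $\hat y=\hat y_j$ at the selected index. By (12) and Markov's inequality, the failure probability is at most $1/50+1/20<1/10$. ∎

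### A.4 Complexity of Algorithm 2

Let $\tilde\Phi$ be the objective of (1) for the projected records $\tilde a$. This is again an instance of (1), with $p$ groups of size $k$.

**Lemma A.4.** We have $\mathbb E\sup_\lambda|\tilde\Phi(\lambda)-\Phi(\lambda)|\le\varepsilon/8$.

*Proof.* For records $a$ and $b$, put

$$
\Delta_0(a,b)=\sum_g|\langle S_ga_g,S_gb_g\rangle-a_g^\top b_g|,\qquad\Delta(a,b)=\sum_g|\tilde a_g^\top\tilde b_g-a_g^\top b_g|.
$$

By (9) and the triangle inequality in $L^2$,

$$
(\mathbb E_S\Delta_0^2)^{1/2}\le\sqrt{2/k}\,\sum_g\|a_g\|\|b_g\|\le\sqrt{2/k}.
$$

Write $\tilde a=c_aSa$. Then $0<c_a\le1$ and $1-c_a\le\Delta_0(a,a)$. Hence $\Delta(a,b)\le\Delta_0(a,b)+\Delta_0(a,a)+\Delta_0(b,b)$, and $(\mathbb E_S\Delta^2)^{1/2}\le3\sqrt{2/k}$.

Fix $\lambda$ and let $\chi_b=-\psi'(b^\top y^*)\in(0,1)$, so that $y^*=D^{-1}\mathbb E_{b\sim P}[\chi_bb]$. Define $z_0=D^{-1}\mathbb E_{b\sim P}[\chi_b\tilde b]\in\mathbb R^{pk}$. For every record $a$,

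$$
|\tilde a^\top z_0-a^\top y^*|\le\kappa\,\mathbb E_{b\sim P}\Delta(a,b). \tag{20}
$$

Up to a constant, the projected training objective equals $\tilde V(z)+\frac12(z-z_0)^\top D(z-z_0)$, where

$$
\tilde V(z)=\mathbb E_P\big[\psi(\tilde a^\top z)-\psi(a^\top y^*)-\psi'(a^\top y^*)(\tilde a^\top z-a^\top y^*)\big]\ge0.
$$

Comparing its minimizer $z^*$ with $z_0$ and using (20), we get

$$
\frac\sigma2\|z^*-z_0\|^2\le\tilde V(z_0)\le\frac{\kappa^2}8\mathbb E_{P\times P}\Delta^2.
$$

Therefore

$$
|\tilde\Phi(\lambda)-\Phi(\lambda)|\le\kappa\,\mathbb E_{P'\times P}\Delta+\tfrac12\kappa^{3/2}\big(\mathbb E_{P\times P}\Delta^2\big)^{1/2}.
$$

The right side does not depend on $\lambda$. Its expectation is at most $8\kappa^{3/2}/\sqrt k\le\varepsilon/8$. ∎

For the next two lemmas we condition on $S$, and we let $a,P,P',\ell,F,y^*$ refer to the projected problem. Put $\beta=\varepsilon/(100\kappa)$.

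**Lemma A.5.** Let $G$ be decoded from the code of a fixed record $a$, and let $u$ be the Gaussian vector of its last copy.

(a) For all $y$ and $v$, we have $|v^\top G(y)|\le4|v^\top u|$.

(b) If $\|y\|\le4\sqrt\kappa$, then $\|\mathbb EG(y)-\psi'(a^\top y)a\|\le\beta$.

*Proof.* The function $\psi'(z)=-1/(1+e^z)$ is holomorphic for $|\operatorname{Im}z|<\pi$ and has modulus at most one for $|\operatorname{Im}z|\le\pi/2$. Cauchy's estimate gives $|\psi^{(l+1)}(m)|/l!\le(2/\pi)^l$ for real $m$. The scalar sum $\Psi$ in (5) therefore satisfies $|\Psi|\le3$. Since $3\sqrt{\pi/2}<4$, part (a) follows.

Given $m_0$, the clipped factors are independent with a common mean $\mu\in[-1,1]$. Thus $\mathbb E[\Psi\mid m_0]$ is a Taylor polynomial of $\psi'$, and

$$
\big|\mathbb E[\Psi\mid m_0]-\psi'(m_0+\mu)\big|\le3(2/\pi)^{J+1}.
$$

Since $\mathbb Em_1=a^\top y$, we also have

$$
a^\top y-m_0-\mu=\mathbb E\big[(m_1-m_0)-\operatorname{clip}(m_1-m_0)\mid m_0\big].
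$$

Using $\psi''\le1/4$, we conclude that

$$
|\mathbb E\Psi-\psi'(a^\top y)|\le3(2/\pi)^{J+1}+\tfrac14\mathbb E\big(|m_1-m_0|-1\big)_+.
$$

Each copy satisfies $|\hat a^\top y|=\sqrt{\pi/2}\,|u^\top y|$ with its own Gaussian $u$. So $m_1-m_0$ is centered and sub-Gaussian, with variance proxy $O(\kappa/k_0)$. For large $C$ in (4), each of the two terms is at most $\beta/2$. The last copy is independent of $\Psi$ and has mean $a$, which gives (b). ∎

We use two standard facts about sub-Gaussian vectors [26]. Suppose that $w\in\mathbb R^{pk}$ satisfies $\mathbb Ee^{v^\top w}\le e^{\nu\|v\|^2}$ for all $v$, and let $\mathcal Q$ be a distribution on the unit ball. Then each of the bounds

$$
\|w\|^2=O\big(\nu\,(pk+\log(2/\delta_0))\big),\qquad\mathbb E_{a\sim\mathcal Q}(a^\top w)^2=O\big(\nu\log(2/\delta_0)\big) \tag{21}
$$

holds with probability at least $1-\delta_0$. The first follows from a $1/2$-net of the sphere. The second follows from $\mathbb Ee^{c(a^\top w)^2/\nu}\le2$ for an absolute $c>0$, Jensen's inequality over $\mathcal Q$, and Markov's inequality.

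**Lemma A.6.** With probability at least $1-\varepsilon/(8\sqrt\kappa)$, we have $|\hat\Phi(\lambda)-\tilde\Phi(\lambda)|\le\varepsilon/8$ for all $\lambda\in\mathcal G$.

*Proof.* Fix $\lambda$. Batch $t$ is independent of $y^t$. Write

$$
G^t(y^t)=\nabla\ell(y^t)+b^t+\zeta^t,
$$

where $b^t$ is the conditional bias and $\zeta^t$ is conditionally centered. By Lemma A.5(a), and whatever the size of $y^t$, we have $\mathbb E_te^{v^\top\zeta^t}\le e^{C_0\|v\|^2/B}$ for an absolute constant $C_0$. By Lemma A.5(b), $\|b^t\|\le\beta$ whenever $\|y^t\|\le4\sqrt\kappa$.

Define $w^0=0$ and $w^{t+1}=(I+D)^{-1}(w^t-\zeta^t)$. Since $\sum_{s\ge1}(1+\sigma)^{-2s}\le\kappa$, each $w^t$ satisfies the hypothesis of (21) with $\nu=C_0\kappa/B$. Take

$$
\delta_0=\frac{\varepsilon}{32\sqrt\kappa\,(T+1)|\mathcal G|},
$$

so that $\log(2/\delta_0)=O(p\Lambda)$. For large $C'$, except with probability $3(T+1)\delta_0$, all $t\le T$ satisfy

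$$
\|w^t\|\le\sqrt\kappa,\qquad\mathbb E_P|a^\top w^t|\le\beta,\qquad\mathbb E_{P'}|a^\top w^t|\le\beta. \tag{22}
$$

Assume (22) and put $z^t=y^t-w^t$. Then

$$
z^{t+1}=(I+D)^{-1}\big(z^t-\nabla\ell(z^t+w^t)-b^t\big),\qquad y^*=(I+D)^{-1}\big(y^*-\nabla\ell(y^*)\big).
$$

The map $y\mapsto y-\nabla\ell(y)$ is nonexpansive. By (8), whenever $\|y^t\|\le4\sqrt\kappa$,

$$
\|z^{t+1}-y^*\|\le\frac{\|z^t-y^*\|+2\beta}{1+\sigma}.
$$

Induction on $t$ now gives both

$$
\|z^t-y^*\|\le(1+\sigma)^{-t}\sqrt\kappa+\frac\varepsilon{50}
\quad\text{and}\quad
\|y^t\|\le\|y^*\|+\|z^t-y^*\|+\|w^t\|\le4\sqrt\kappa.
$$

For large $C$, $(1+\sigma)^{-T}\sqrt\kappa\le\varepsilon/100$. Hence (8) and (22) give $|F(y^T)-\tilde\Phi(\lambda)|\le\varepsilon/25$.

Finally, $F(y)=\log2+\int_0^1\langle\nabla F(sy),y\rangle\,ds$, and the validation batch is independent of $y^T$. By Lemma A.5, the estimator $\hat\Phi(\lambda)$ of $F(y^T)$ has bias at most $4\sqrt\kappa\beta\le\varepsilon/25$ and sub-Gaussian variance proxy $O(\kappa/B)$. For large $C'$, it deviates from its mean by more than $\varepsilon/25$ with probability at most $\delta_0$.

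The total error is at most $3\varepsilon/25\le\varepsilon/8$, except with probability $4(T+1)\delta_0$. A union bound over $\mathcal G$ completes the proof. ∎

*Proof of Theorem 3.2.* By Lemma A.2(b), $\min_{\mathcal G}\Phi\le\Phi^*+2\kappa/K'\le\Phi^*+\varepsilon/4$. On the event of Lemma A.6,

$$
\Phi(\hat\lambda)\le\min_{\mathcal G}\Phi+\frac\varepsilon4+2\sup_\lambda|\tilde\Phi(\lambda)-\Phi(\lambda)|.
$$

The last term has expectation at most $\varepsilon/4$ by Lemma A.4. The failure event contributes at most $\varepsilon/4$ by Lemma A.2(a). Thus Algorithm 2 is an $\varepsilon$-tuner.

The codes have total length

$$
(T+1)\,B\,\big((J+1)k_0+1\big)=O(p\kappa^5\varepsilon^{-2}\Lambda^4),
$$

and each of their bits crosses a link at most once. Broadcasting $\hat\lambda$ adds $O(p\Lambda)$ bits. ∎

### A.5 Lower Bounds

We use the following published result.

**Lemma A.7 (Girish, Sinha, Tal and Wu [24]).** Let $X,Y\in\{\pm1\}^N$ be independent and uniform. Let $W\in\{\pm1\}$ be the output of a randomized two-party protocol on $(X,Y)$ that communicates at most $m$ bits. Then

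$$
\sum_{j=1}^N\big|\mathbb E[WX_jY_j]\big|\le C_1\sqrt m
$$

for an absolute constant $C_1$.

This is their bound on the level-one Fourier weight of the XOR-fiber of a protocol. We need a version for several inner products.

**Lemma A.8.** Let $X,Y\in\{\pm1\}^{pk}$ be independent and uniform, split into $p$ blocks of length $k$, and put $Z_g=\langle X_g,Y_g\rangle$. Suppose that after at most $m$ bits of communication one party outputs $s\in[-1,1]^p$. Then

$$
\mathbb E\sum_gs_gZ_g\le C_1\sqrt{2p(m+1)}.
$$

*Proof.* By unbiased rounding we may assume $s\in\{\pm1\}^p$. Given uniform inputs $(X',Y)$, draw shared uniform signs $r_1,\dots,r_p$ and set $X_g=r_gX_g'$. Run the protocol on $(X,Y)$. The triple $(X,Y,s)$ is independent of $r$.

The party holding $s$ announces $W=\operatorname{sign}(\sum_gr_gs_g)$, breaking ties at random. By symmetry, $\mathbb E[Wr_g\mid X,Y,s]=c_ps_g$, where $c_p=\frac1p\mathbb E|\sum_gr_g|$. Khintchine's inequality gives $c_p\ge1/\sqrt{2p}$. Since $\langle X',Y\rangle=\sum_gr_gZ_g$, Lemma A.7 yields

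$$
c_p\,\mathbb E\sum_gs_gZ_g=\mathbb E[W\langle X',Y\rangle]\le C_1\sqrt{m+1}. \qquad ∎
$$

*Proof of Theorem 3.3(a).* Let the two sides of the cut contain fractions $\alpha$ and $\alpha'=1-\alpha$ of the agents. Both lie in $[1/3,2/3]$, and $\alpha\alpha'\ge2/9$. In this proof put

$$
\rho=150\varepsilon\le1,\qquad k=\min\{q/p,\lfloor\kappa/\rho^2\rfloor\}\ge1.
$$

Use $k$ coordinates of each group and set the others to zero. Draw $X$ and $Y$ as in Lemma A.8.

Every agent on the first side has the single training record $a=\rho X/(\kappa\sqrt p)$ and the validation record $0$. Every agent on the second side has the training record $0$ and the single validation record $a'=Y/\sqrt{pk}$. Then $\|a'\|=1$ and $\kappa\|a\|^2=\rho^2k/\kappa\le1$.

Write $t_g=\sigma/\lambda_g\in(0,1]$. Lower-level optimality gives $y^*=\alpha\chi D^{-1}a$, where $\chi$ is the unique solution of

$$
\chi=\frac1{1+\exp\big(\alpha\chi\,\kappa\|a\|^2\,\frac1p\sum_gt_g\big)}.
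$$

Thus $\chi$ depends on $\lambda$ but not on $X$ or $Y$. We have $\chi\le1/2$, so the exponent is at most $1/3$, and therefore $\chi\ge2/5$. The objective is

$$
\Phi(\lambda)=\alpha\log2+\alpha'\psi(\mu(\lambda)),\qquad\mu(\lambda)=a'^\top y^*=\frac{\alpha\rho}{p\sqrt k}\sum_g\chi t_gZ_g.
$$

Take $t_g=1$ when $Z_g>0$, and let $t_g\to0$ otherwise. This shows that

$$
\sup_\lambda\mu(\lambda)\ge\mu_0:=\frac{2\alpha\rho}{5p\sqrt k}\sum_g(Z_g)_+.
$$

Khintchine's inequality gives $\mathbb E(Z_g)_+\ge\sqrt k/(2\sqrt2)$, and symmetry gives $\mathbb E(Z_g)_+^2=k/2$. Hence $\mathbb E\mu_0\ge0.14\,\alpha\rho$ and $\mathbb E\mu_0^2\le0.08\,\alpha\rho$. The function $\psi$ is decreasing and satisfies $\psi(z)\le\log2-z/2+z^2/8$. It follows that

$$
\mathbb E\,\Phi^*\le\log2-0.06\,\alpha\alpha'\rho.
$$

On the other hand, convexity gives $\Phi(\hat\lambda)\ge\log2-\alpha'\mu(\hat\lambda)/2$. Since $\varepsilon=\rho/150\le0.03\,\alpha\alpha'\rho$, an $\varepsilon$-tuner must have $\mathbb E\mu(\hat\lambda)\ge0.06\,\alpha\rho$.

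The numbers $s_g=\chi t_g\in[0,1]$ can be computed from $\hat\lambda$ alone, and we have just shown that

$$
\mathbb E\sum_gs_gZ_g\ge0.06\,p\sqrt k.
$$

Two parties can simulate the two sides of the cut. If at most $m$ bits cross it, Lemma A.8 gives $m+1\ge0.0018\,pk/C_1^2$. Finally, $pk\ge\min\{q,\,p\kappa/(2\rho^2)\}$, which proves the claim. ∎

*Proof of Theorem 3.3(b).* Choose a set $\mathcal C$ of $2^{\Omega(q)}$ unit vectors with pairwise inner products at most $1/2$. Agent 1 has a single training record $a\in\mathcal C$, and agent 2 has the training record $0$. Then $y^*(\lambda)=t(\lambda)a$, where $t$ does not depend on $a$. It decreases from an absolute constant $t_0=t(1)>0$ to $0$.

Let $\varphi$ be a smooth radial function with values in $[0,1]$ and $\varphi(0)=1$ that vanishes at distance at least $t_0/2$ from the origin. Agent 2 holds $z\in\{\pm1\}^{\mathcal C}$ and the function

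$$
F(y)=\sum_{b\in\mathcal C}z_b\,\varphi(y-t_0b).
$$

The centers are at least $t_0$ apart, so $F$ and $\nabla F$ have absolute Lipschitz constants. Every center other than $t_0a$ is at distance at least $\sqrt3\,t_0/2$ from the ray through $a$. Therefore

$$
\Phi(\lambda)=z_a\,\varphi\big((t(\lambda)-t_0)a\big).
$$

Since $\varphi$ is radial, the number $\hat\varphi=\varphi((t(\hat\lambda)-t_0)a)$ is determined by $\hat\lambda$. If $z_a=1$, then $\Phi^*=0$ and $\mathbb E\hat\varphi\le1/4$. If $z_a=-1$, then $\Phi^*=-1$ and $\mathbb E\hat\varphi\ge3/4$. Guessing $-1$ with probability $\hat\varphi$ thus recovers $z_a$ with error at most $1/4$.

An interactive protocol with $m$ bits can be simulated by one message of $2^{O(m+1)}$ bits from agent 2, listing its reply to every possible transcript. With error at most $1/4$, a one-way protocol that lets the receiver recover a chosen bit of $z$ needs $\Omega(|\mathcal C|)$ bits, even with shared randomness [23]. Hence $m=\Omega(\log|\mathcal C|)=\Omega(q)$. ∎
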